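# Maximizing the number of unused bins: the exact worst case of first-fit-decreasing and best-fit-decreasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packing of $n$ items into $\lambda$ bins leaves $n-\lambda$ bins unused. Its differential ratio is $(n-\lambda)/(n-\beta)$, where $\beta$ is the optimal number of bins. Demange, Monnot and Paschos showed that first-fit-decreasing and best-fit-decreasing guarantee ratio $3/4$, and that the former guarantees $7/9$ asymptotically. We determine the worst case of both algorithms for every value of $D=n-\beta$. They are optimal when $D\le 3$. For each $D\ge 4$, the largest possible value of $\lambda-\beta$ is exactly $\lfloor (2D+15)/21\rfloor$. It follows that both algorithms have asymptotic differential ratio exactly $19/21$.

## 1 Introduction

Consider an instance $I$ of a minimization problem and an algorithm $\mathtt A$. Let $\omega(I)$, $\lambda_{\mathtt A}(I)$ and $\beta(I)$ be the values of a worst solution, of the computed solution and of an optimal solution. The *standard* ratio of $\mathtt A$ on $I$ is $\lambda_{\mathtt A}(I)/\beta(I)$. The *differential* ratio ([1, 6]), defined when $\omega(I)>\beta(I)$, is
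$$\delta_{\mathtt A}(I)=\frac{\omega(I)-\lambda_{\mathtt A}(I)}{\omega(I)-\beta(I)}.$$
It measures how much of the possible gain over the worst solution the algorithm obtains.

The infimum $\delta_{\mathtt A}$ of this ratio may be decided by very small instances. Demange and Paschos ([7]) therefore introduced the *asymptotic differential ratio*
$$\delta^\infty_{\mathtt A}=\lim_{k\to\infty}\ \inf\{\delta_{\mathtt A}(I):\sigma(I)\ge k\},$$
where $\sigma(I)$ is the number of values taken by the feasible solutions of $I$. For two classical bin-packing algorithms, we compute the worst ratio for each value of $\sigma(I)\ge2$, and hence both $\delta_{\mathtt A}$ and $\delta^\infty_{\mathtt A}$.

## 2 About bin-packing

A bin-packing instance is a list $L$ of $n$ items with sizes in $(0,1]$, to be packed into as few unit bins as possible. Here $\omega(L)=n$. We write
$$D=n-\beta(L),\qquad e=\lambda_{\mathtt A}(L)-\beta(L),$$
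so that $\sigma(L)=D+1$ and $\delta_{\mathtt A}(L)=1-e/D$.

The problem has a differential approximation scheme ([4]). Our subject is the performance of the greedy algorithms first-fit-decreasing (FFD) and best-fit-decreasing (BFD). The main theorem of Demange, Monnot and Paschos ([5]) is that $\delta_{\mathtt{FFD}}=3/4$, and they state the same for BFD. They also obtain $\delta^\infty_{\mathtt{FFD}}\ge 7/9$. They leave open whether $7/9$ is tight and whether it holds for BFD.

We use two results from the standard framework. The first is the tight bound of Dósa ([8], see also [9]):
$$9\lambda_{\mathtt{FFD}}(L)\le 11\beta(L)+6\quad\text{for every list }L. \tag{1}$$
The second is due to Johnson, Demers, Ullman, Garey and Graham ([10]):
$$\lambda_{\mathtt{BFD}}(L)\le\lambda_{\mathtt{FFD}}(L)\quad\text{if all items of }L\text{ are at least }1/6. \tag{2}$$

Together with a classical domination argument (item 2 of lemma 1), inequality (1) gives $9e\le D+6$ for FFD. This already raises $7/9$ to $8/9$. We go further and prove, for both algorithms and all lists, that
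$$21e\le 2D+15. \tag{3}$$
After rounding down, this bound on $e$ is attained for every $D\ge4$ (theorem 1).

Our tools are weighting functions, as in [10, 8], and minimal counterexamples, as in [3, 2]. The following notion takes the place of the minimal worst instances of [5].

**Definition 1.** A list is *critical* for $\mathtt A$ if $e\ge1$ and every proper sublist has a smaller value of $e$. A critical list is *bad* if it violates (3). ∎

Deleting an item lowers $\beta$ by at most 1, so it never increases $D$. It therefore suffices to show that bad lists do not exist.

## 3 The two algorithms and preliminary results

Both algorithms treat the items in a fixed nonincreasing order, to which the words *precedes* and *follows* refer. They open a new bin only when the current item fits in no open bin. Otherwise FFD uses the earliest bin in which the item fits. BFD uses the fullest such bin, taking the earliest in case of a tie.

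Fix $\mathtt A\in\{\mathtt{FFD},\mathtt{BFD}\}$, a critical list and an optimal packing. We identify items with their sizes and denote the last item by $s$. We use the following terms.

- A *bin* is a bin of $\mathtt A$, and a *$k$-bin* is a bin with exactly $k$ items. Its items are listed in order of arrival.
- The bins of the optimal packing are *groups*. A *triple* is a group of three items. The *mates* of an item are the other items of its group.
- A set of items is *feasible* if its total size is at most 1.
- An item $X>1/2$ is *large*, and so is its bin. The *gap* of either is $1-X$. A bin that is neither large nor last is *ordinary*.
- A large 2-bin is a *pair*, and its second item is a *partner*. The items of ordinary 2-bins are *M-items*.

Let $m$ be the number of groups with at least three items, and put $u=D-2m\ge0$.

**Lemma 1.**

1. *The last bin is $\{s\}$. Every other bin has load greater than $1-s$ and at least two items.*
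2. *Every group has at least two items, and at least three if $\mathtt A=\mathtt{FFD}$.*
3. *We have $m\ge2$ and $(1-s)(e-1)<s(m-1)$.*

**Proof.** The prefix ending with the item that opens the last bin uses as many bins as $L$, so it equals $L$. Thus the last bin is $\{s\}$, and the other loads exceed $1-s$.

Say that a bin *dominates* a group if the items of the group can be matched to distinct items of the bin that are at least as large. Deleting the contents of such a bin lowers $\beta$ by at least 1. It lowers $\lambda_{\mathtt A}$ by exactly 1, because the other bins are packed as before. So no bin dominates a group.

In particular every item has a mate and is at most $1-s$, which completes item 1. Consider a group $\{x,y\}$ with $x$ preceding $y$. When $y$ arrives, $x$ is alone in its bin, since that bin would otherwise dominate the group. FFD would now put $y$ into a bin whose first item is at least $x$, again producing domination. This proves item 2. BFD puts $y$ on top of a load of at least $x$.

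For item 3, let $\ell>1-s$ be the least load of a bin other than the last, and let $F(t)=\min\{t/\ell,1\}$. Give each item the increase of $F(\text{load})$ that it causes in its bin. The total weight is $\lambda_{\mathtt A}-1+s/\ell$. By the previous paragraph a two-item group weighs at most 1. Any other group weighs at most $1/\ell$. Hence
$$0\le\ell(e-1)\le m(1-\ell)-s.$$
So $m\ge1$, the right side is smaller than $s(m-1)$, and item 3 follows. ∎

**Lemma 2.**

1. *Suppose $y$ is at most the gap of a large bin $K$ and is the first or second item of a later bin. Then the second item of $K$ precedes $y$.*
2. *If the first item of an ordinary bin is at most $1/k$, then the bin has at least $k$ items, and its first $k$ items precede all items of later bins.*
3. *The ordinary 2-bins come before all other ordinary bins. Any two M-items have sum greater than $1-s$, so each exceeds $1/2-s$.*

**Proof.** While $K$ holds only its large item, both algorithms prefer it to any later bin with at most one item. This gives item 1. Under the hypothesis of item 2, every new item fits into the bin as long as it has fewer than $k$ items. Finally, an ordinary bin is a 2-bin exactly when its first two items have sum greater than $1-s$. So item 3 follows from item 2 with $k=2$. ∎

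Call a pair *low* if its partner is at most $1/3$ and its gap exceeds $1/3$. If low pairs exist, let $x_0$ be the last of their partners and let $g$ be the gap of its pair. We then divide the non-large items into three classes:

- $\mathcal H$ contains those greater than $g$;
- $\mathcal R$ contains those following $x_0$;
- $\mathcal B$ contains the rest, which lie in $[x_0,g]$.

Lemma 1 gives $x_0>g-s$.

**Lemma 3.** *Suppose that a low pair exists.*

1. *The first two items of every ordinary bin lie in $\mathcal H\cup\mathcal R$. At most one ordinary bin, called mixed, has its first item in $\mathcal H$ and its second in $\mathcal R$.*
2. *A pair whose partner is not in $\mathcal H$ has gap at most $g$. Its partner is in $\mathcal B$ unless its gap is smaller than $x_0$. If its large item has at least two mates, they all lie in $\mathcal R$.*

**Proof.** Item 1 follows from items 1 and 2 of lemma 2.

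Suppose a pair with partner at most $g$ came after the bin of $x_0$. By lemma 2 its partner would follow $x_0$. The pair would then be low, contrary to the choice of $x_0$. So the pair in item 2 is the bin of $x_0$ or an earlier bin, and its gap is at most $g$. If this gap is at least $x_0$, lemma 2 shows that its partner does not follow $x_0$. Finally, each of two or more mates is at most $g-s<x_0$. ∎

We will assign weights $w$ to the items, a target $W$ to the bins and a budget $b(k)$ to groups of $k$ items. The *deficit* of a bin $K$ other than the last is $W-w(K)$. The *excess* of a group $G$ is $w(G)-b(|G|)$. Either may be negative; we say that a bin or group *has* a deficit or excess only when it is positive. Let $Z$ be the signed sum of all deficits and excesses. Counting the total weight in two ways gives
$$W(e-1)+w(s)=\sum_G\bigl(b(|G|)-W\bigr)+Z. \tag{4}$$

**Lemma 4.** *In a bad list, every weighting satisfies the following.*

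| Scheme | Hypothesis | $W$ | $b(k)$ for $k\ge3$ | $b(2)$ | Conclusion |
|---|---|---|---|---|---|
| I | FFD | 48 | $42+5k$ | – | $Z\ge w(s)-11$ |
| II | FFD | 12 | $8+2k$ | – | $Z\ge w(s)-2$ |
| III | FFD | 12 | $11+k$ | – | $Z\ge w(s)$, or else $Z=w(s)-1$, $m=6$ and $u=1$ |
| IV | $s\le1/6$ | 36 | $6+12k$ | 48 | $Z\ge w(s)+6$ |
| V | $s\le1/6$ | 48 | $39+6k$ | 54 | $Z\ge w(s)-9$ |

**Proof.** For FFD we have $m=\beta$, so (1) reads $9e\le2m+6$. For $s\le1/6$, lemma 1 and integrality give
$$5e\le m+3. \tag{5}$$
In the five schemes, the sum in (4) equals $9m+5u$, $2m+2u$, $D$, $6m+12u$ and $9m+6u$, respectively. If the conclusion fails in scheme I, II, IV or V, then (4) and integrality give the following.

- In I, $48e\le9m+5u+36$. Doubling and adding $9e\le2m+6$ gives $105e\le10D+78$.
- In II, $12e\le2m+2u+8$. Adding $9e\le2m+6$ gives $21e\le2D+14$.
- In IV, $6e\le m+2u+6$. Adding three times (5) gives (3).
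- In V, $16e\le3m+2u+12$. Adding (5) gives (3).

Each contradicts $21e\ge2D+16$.

In III, (4) reads $12e=D+12+Z-w(s)$. If $Z<w(s)$, then $D\ge12e-11$, and $21e\ge2D+16$ forces $e\le2$. Since $D\ge2m\ge4$, it also forces $e\ge2$. Hence $e=2$, $D=13$ and $Z=w(s)-1$. By (1), $m\ge6$, so $m=6$ and $u=1$. ∎

## 4 Lists whose items exceed 1/6

**Lemma 5.** *FFD has no bad list with $s>1/6$.*

**Proof.** Consider such a list. Call an item *wide* if it exceeds $1/2-s$, and *narrow* otherwise. Note that $1/2-s<1/3<2s$. We use the following facts throughout.

- A feasible set has at most five items. It has at most four if one is wide, and at most three if two are wide.
- A large item has exactly two mates. Both are narrow, and its gap is at least $2s$.
- M-items are wide, and no two share a group.

Let $(p,q,r)$ be the last ordinary 3-bin, if there is one. Let $\mathcal C^+$ consist of $p$ and the non-large items preceding it; it is empty if $p$ does not exist. Any other ordinary 3-bin either lies in $\mathcal C^+$ or has a third item following $p$. In the second case we call it an *N-bin*, and its first two items *N-items*.

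If N-bins exist, let $n_1,n_2$ be the N-items of the last one. By lemma 2, all M-items and all N-items except $n_2$ are at least $n_1$. Since $p$ did not fit on top of $n_1$ and $n_2$,
$$n_1+n_2+p>1. \tag{6}$$

**Case 1: $p$ exists and is narrow.** Put $\mathcal C=\mathcal C^+\cup\{q,r\}$. Give *rank* 2 to the items of $\mathcal C$ and rank 1 to the other non-large items. Any one, two or three items of $\mathcal C$ have size at least $r$, $q+r$ or $p+q+r$, respectively. Since $p<2s$ and $p+q+r+s>1$,
$$\text{a feasible set of non-large items has total rank at most }6. \tag{7}$$
This remains true if the set contains extra copies of $s$, each of rank 1. Also $q+r>1/2$, so a large item has at most one mate in $\mathcal C$. By lemma 2, the second item of every large bin is in $\mathcal C^+$.

Call the partner $x$ of a large item $X$ *raised* if $X$ has a mate $a\in\mathcal C$. Suppose that $a$ is itself the partner of some $X'$. Both $X'+a$ and $X+x$ exceed $1-s\ge X+a$, so $X'>X$ and $x>a$. Lemma 2 then gives
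$$x>1-X'\ge2s. \tag{8}$$
Call $x$ *doubly raised* if $a$ is a raised partner. Call the other raised partners *simply raised*. If $x$ is doubly raised, then the mates of $X'$ are not partners, since (8) cannot hold for the narrow item $a$. In particular $a$ is simply raised.

We use scheme I with $w=v+5$, where the *value* $v$ is as follows.

| Item | Value |
|---|---|
| non-large item outside $\mathcal C$ | 7 |
| N-item | 13 |
| simply raised partner | 14 |
| doubly raised partner | 17 |
| M-item | 19 |
| other item of $\mathcal C$ | 11 |
| large item with partner $x$ | $38-v(x)$ |
| other large item | 15 |

A $k$-bin needs value $48-5k$, and every bin other than the last has at least this value. The excess of a group is its value minus 42. We show that the excesses sum to at most 0.

*Groups with a large item.* Their values are at most $27+7+7$, $24+11+7$, $21+14+7$ or $15+14+7$, with one exception. If an N-item is a mate of the large item of a pair, the value is $24+13+7=44$. We treat this exception last.

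In every group without a large item, replace each doubly raised partner $x$ by the two mates of the corresponding $X'$. By (8) the group stays feasible. Its value does not decrease, since these mates have value at least 18. The modified groups are pairwise disjoint, and the new items are neither partners nor M-items. From now on we work with the modified groups.

*Groups without large items or M-items.* Each value is at most seven times the rank, so (7) bounds the total by 42.

*Groups with an M-item.* Let $(M,M')$ be an ordinary 2-bin. Let $S$ and $S'$ be the sets of other items in the groups of $M$ and $M'$. Each has two or three items and rank at most 4. Their union has size less than $1+s$. It suffices to prove
$$v(S)+v(S')\le46.$$

Suppose first that $S\cup S'$ contains no raised partner. By (6), an N-item in $S$ or $S'$ can be accompanied in that set only by a single item smaller than $p$. So each set has one of the following values:

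- 25, from one item of value 11 and two of value 7;
- 24, from an N-item together with $q$ or $r$;
- 22, from two items of value 11;
- at most 21.

If one value is 25 and the other is at least 22, remove an item of rank 1 from $S\cup S'$. What remains is feasible and has rank 7, contradicting (7). If both values are 24, the union has size at least
$$n_1+n_2+q+r>(1-p)+(1-s-p)\ge1+s,$$
which is also impossible. All other sums are at most 46.

Suppose now that $S\cup S'$ contains a raised partner $x$. Let $a\in\mathcal C$ be the mate of its large item. Then $a\notin S\cup S'$, since $a$ could have been brought in only if $x$ were a mate of a large item. We have $x\le1-s-M'<M$, so lemma 2 gives $M>a+s$. By (7), $S$ has rank at most 3, and $v(S)\le21$. If $M'$ precedes some raised partner of $S\cup S'$, the same argument gives $v(S')\le21$.

Otherwise all these partners are at least $M'$, so they lie in $S'$. As $M'$ and $x$ are wide, $S'=\{x,y\}$ for some $y$. If $v(y)\le11$, we are done. If not, $y\ge p$, and the feasibility of $\{M',x,y\}$ together with (6) shows that no N-bin exists. So $y$ is a raised partner and $3M'\le1$. Then $M>2/3-s>1-3s$, so $S$ has two items and $v(S)\le18$. The sum is at most $18+28=46$.

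*The exceptional group.* Let an N-item be a mate of $X$, where $(X,x)$ is a pair. By (6), $n_1>1/3$, so this narrow N-item is $n_2$ and the exception is unique. Moreover $n_1>1-n_2-p\ge2s$.

We claim that some $h\in\{n_1,x\}$ satisfies $h\ge n_1$ and shares no group with an M-item. If $n_1$ shares a group with an M-item $M$, then
$$M\le1-n_1-s<n_2+p-s<n_2+s\le1-X.$$
Lemma 2 gives $x\ge M\ge n_1$. Now $x$ cannot share a group with another M-item, by item 3 of lemma 2. It cannot join $M$ and $n_1$ either, by (6). This proves the claim.

Since $h$ is wide, its group contains no large item. Suppose the group contains another item of value greater than 11. That item is at least $n_2$, because all partners precede the narrow item $n_2$. By (6), the rest of the group is a single item smaller than $p$, so the value is at most $14+14+11=39$. Otherwise the value is at most $14+11+7+7=39$. The excess of this group is thus at most $-3$, which pays for the exception.

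Hence $Z\le0<w(s)-11$, contradicting lemma 4.

**Case 2: $p$ is wide or does not exist, and all partners are wide.** We use scheme III with these weights:

- 8 for the large item of a pair;
- 6 for the other large items and the M-items;
- $4.5$ for N-items;
- 4 for partners and the remaining items of $\mathcal C^+$;
- 3 for all other items.

The only bin with a deficit is $(p,q,r)$, whose deficit is 2.

All items of weight greater than 3 are wide. Hence a group can have an excess only if it consists of an M-item, an N-item and an item $y$ of weight greater than 3. If $p\le2s$, all partners precede $p$, so $y\ge p$ and (6) is violated. If $p>2s$, the group has size greater than $4s+1/2-s>1$. So no group has an excess, and $Z\le2<w(s)$.

By lemma 4, $Z=2$, $m=6$ and $u=1$. Thus $p$ exists and every group meets its budget exactly. The triples have weights $(8,3,3)$ or $(6,4,4)$, and the single four-item group has weights $(6,3,3,3)$. Here each 6 is an M-item.

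Let $\{M,p,y\}$ be the group of $p$. As $M\ge p$ and $y$ is wide, $p<1/4+s/2<2s$. So every item of weight 4 is at least $p$. The items $p$, $y$ and the three items of weight 3 in the four-item group have total size less than $1+s$, by item 3 of lemma 2. Since $p+y+r+2s>1+s$, the item $r$ is not among them.

Therefore $r$ is a mate of the large item of a pair. The gap of this pair is at least $r+s$; let $x$ be its partner. The M-item of any $(6,4,4)$ group is at most $1-2p<r+s$, so by lemma 2 it is at most $x$. But $x$ itself lies in a $(6,4,4)$ group. If there were a second such group, $x$ and its own M-item would have sum greater than $1-s$, leaving no room for a third item. So there is only one such group, and its items of weight 4 are $p$ and $x$. There is then only one pair, and $m=3$, a contradiction.

**Case 3: $p$ is wide or does not exist, and some partner is narrow.** Now lemma 3 applies, and $x_0$ is narrow. Items of $\mathcal H$ exceed $g\ge2s$, so they are wide and no three share a group. All M-items lie in $\mathcal H$. The mixed bin has at least three items. Every ordinary bin whose first item is in $\mathcal R$ has at least four.

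Let $\mathcal L$ be the set of large items with a partner in $\mathcal B$. Their mates lie in $\mathcal R$. Every other large item has a partner in $\mathcal H$ or lies in a bin with at least three items. Put $\mu=(1-s)/2$.

**Subcase 3.1: $g\ge\mu$.** We use scheme II. Give weights 3, 4, 6 and 8 to $\mathcal R$, $\mathcal B$, $\mathcal H$ and $\mathcal L$, respectively. Give weight 6 to the other large items. No bin has a deficit. A group contains at most one item of $\mathcal H$, so every triple weighs at most 14.

A larger group with an excess must be of one of two kinds. It may have four items, one in $\mathcal H$ and at least two in $\mathcal B$. Or it may have five items, at least four in $\mathcal B$. Either kind requires $s\le1/5$. Since items of $\mathcal B$ exceed $\mu-s$, its size would exceed $3\mu-s\ge1$ or $4\mu-3s\ge1$, respectively. So $Z\le0<w(s)-2$, a contradiction.

**Subcase 3.2: $g<\mu$ and $x_0>1/4$.** We use scheme III. Give weights 3, 4 and 8 to $\mathcal R$, $\mathcal B$ and $\mathcal L$, and weight 7 to the other large items. An item of $\mathcal H$ weighs 6 if it exceeds $\mu$, and 5 otherwise.

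No group has an excess, for the following reasons.

- A large item has at most one mate in $\mathcal B$, and no group has two items of weight 6.
- Since $\mu+2s+1/4>1$, there is no triple $(6,5,4)$, and no four-item group contains both a 6 and a 4.
- Since $1/2+3s>1$, no four-item group contains $5,4,4$, and no five-item group contains $4,4$.
- No group contains four items of $\mathcal B$.

Only the last ordinary 2-bin and a mixed 3-bin can have a deficit, of at most 1 each. So $Z\le2$, and lemma 4 gives $Z=2$ and $n=19$. Hence the mixed 3-bin exists and no bin weighs more than 12. Any other 3-bin or 5-bin would weigh at least 13. So exactly one bin other than the last has an odd number of items. This is impossible, since these bins hold 18 items.

**Subcase 3.3: $g<\mu$ and $x_0\le1/4$.** If the mixed bin has three items, it is $(p,q,r)$. If then $p>\mu$, we count $p$ among the M-items; any two of these still have sum greater than $1-s$. If instead $p\le\mu$, we call the bin *light*.

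Let $K$ be the last bin that is either light or a 4-bin with first item in $\mathcal R$. Let $y_0$ be its first item in $\mathcal R$. Let $\mathcal Q$ consist of $\mathcal B$, the items of $\mathcal R$ preceding $y_0$, and $K\cap\mathcal R$. If $K$ does not exist, put $\mathcal Q=\mathcal B$.

Items of $\mathcal R$ are at most $1/4$. By lemma 2, every 4-bin with first item in $\mathcal R$ lies in $\mathcal Q$. So do the items $q,r$ of a light bin, because any item of $\mathcal R$ fits on top of $p$ and $q$. If $K$ exists, then
$$y_0>\mu/2,\quad\text{and any four items of }\mathcal Q\text{ have sum greater than }1-s. \tag{9}$$
For a 4-bin this follows from its load. For a light bin it follows from $q+r>\mu$.

We use scheme III. In both situations below, M-items weigh 6 and items of $\mathcal R\setminus\mathcal Q$ weigh $2.5$. In particular $w(s)=2.5$.

**Sub-subcase 3.3.1: no item of $\mathcal L$ has a mate in $\mathcal Q$.** Give weight 3 to $\mathcal Q$ and weight 5 to the remaining items of $\mathcal H$. Give weight 9 to $\mathcal L$ and weight 7 to the other large items. Triples weigh at most 14, and larger groups at most 15. Only a mixed 3-bin can have a deficit, of at most 1. So $Z\le1<w(s)-1$, a contradiction.

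**Sub-subcase 3.3.2: some item of $\mathcal L$ has a mate $a\in\mathcal Q$.** Then $K$ exists, and every item of $\mathcal H$ exceeds $a+s$.

Call the items of $\mathcal B$ *heavy*. If the light bin exists and $q$ is not a mate of an item of $\mathcal L$, call $q$ heavy too. Heavy items are at least $y_0$. They weigh $3.5$, and the other items of $\mathcal Q$ weigh 3.

The remaining items of $\mathcal H$ weigh $4.5$, except for the following, which weigh 5:

- (a) the first two items of an ordinary 3-bin, if both lie in $\mathcal H$ and the third is outside $\mathcal Q$;
- (b) the item $p$ of a light bin, if $q$ is not heavy;
- (c) a partner whose large item has two heavy mates.

A large item with partner $x$ weighs $12-w(x)$. The other large items weigh 7. Again only a mixed 3-bin can have a deficit, of at most 1.

A group with a large item has an excess only if it consists of an item of $\mathcal L$ and two items of $\mathcal Q$. The excess is then $1/2$. By (9) and $2g<1-s$, there is at most one such group. Call it $G_1$.

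A triple without a large item has an excess only if it is $\{M,x,y\}$ with weights $6,5,3.5$. We consider the three kinds of $x$.

- In (a), $y_0$ did not fit on top of the first two items of the bin of $x$. Since $M$ is at least as large as both, $M+x+y>1$.
- In (b), $M>g\ge q+s$ and $y\ge r$, so again $M+x+y>1$.
- In (c), suppose $M$ precedes $x$. By lemma 2, $M$ exceeds the sum of the two heavy mates. With $x>a+s$, this contradicts (9). Hence $M\le x$, and so $M\le\mu$.

By (9), a five-item group weighs at most $3\cdot3.5+5<16$. A four-item group without an item of $\mathcal H$ weighs at most 14. One with an item of $\mathcal H$ has at most two items of $\mathcal Q$, by (9). So it has an excess only if its weights are $6,3.5,3.5,2.5$. Its M-item is then less than $1-s-2y_0<\mu$.

At most one M-item is $\le\mu$. So besides $G_1$ there is at most one group $G_2$ with an excess, again $1/2$. Hence $Z\le2<w(s)$, and lemma 4 gives $Z=3/2$ and $u=1$. In particular the mixed 3-bin exists. Every M-item is at least $p$ and every heavy item is at least $q$, so $G_2$ cannot have four items. If it exists, it is a triple $\{M,x,y\}$ as above.

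Let $G$ be the four-item group. We show that its excess cancels those of $G_1$ and $G_2$. Note that if $G_1$ exists, every item of $\mathcal H$ exceeds the sum of the two items of $G_1\cap\mathcal Q$. By (9), a four-item group meeting $\mathcal H$ then has at most one item of $\mathcal Q$.

If $G$ has no M-item, it therefore weighs at most $14.5$, and at most 14 when $G_1$ exists. Suppose $G$ has an M-item. If $G_2$ exists, item 3 of lemma 2 shows that $x$, $y$ and any two of the other three items of $G$ form a feasible set. By (9), $G$ has at most one item of $\mathcal Q$ if one of $G_1,G_2$ exists, and none if both exist. Its weight is then at most $14.5$ or $13.5$, respectively.

In every case the excesses of $G$, $G_1$ and $G_2$ sum to at most 0. Thus $Z\le1$, a contradiction. ∎

## 5 Lists with an item of size at most 1/6

In this section $\mathtt A$ is either algorithm, so groups of two items may occur.

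**Lemma 6.** *Neither FFD nor BFD has a bad list with $s\le1/6$.*

**Proof.** If $s\le3/19$, lemma 1 gives $16e\le3m+12$, and adding (5) yields (3). So consider a bad list with $3/19<s\le1/6$.

We multiply all sizes by 36. The capacity is now 36, we have $s\le6$ and $2s>11$, and every bin except the last has load greater than 30. A low pair has partner at most 12 and gap greater than 12.

We specify weights only for non-large items. Each large item receives the least nonnegative weight that leaves its bin without deficit. Except in subcase 4.2, we use scheme IV with non-large weights between 6 and 18. Four observations apply to these weightings.

**(O1)** A large item weighs at most 30, so two-item groups have no excess. A large item has at most three mates. If it has three, all are smaller than 7 and one is smaller than 6. In each weighting below they weigh at most 24 together, so the group has no excess. Among groups with a large item, only triples remain to be checked.

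**(O2)** Put $\langle y\rangle=3\lceil y/3\rceil$. Every feasible set of $k$ items satisfies $\sum\langle y\rangle\le33+3k\le b(k)$.

**(O3)** Suppose a pair $(X,x)$ has gap at most 12 and $X$ has two mates $a\ge a'$. Then $a'\le6$ and $a<x$. So the triple has no excess if $w(a')=6$ and $w(a)\le w(x)$.

**(O4)** Consider the ordinary bins whose first item is at most 9. Suppose their items in $(0,6]$, $(6,7]$ and $(7,9]$ weigh $6$, $f$ and $9$, where $f\in\{7.5,8\}$. Then their deficits total at most $30-3f$. The total is at most $12-f$ if one of the intervals $(6,7]$, $(7,9]$ contains no first item. It is at most 0 if neither does.

To prove (O4), apply item 2 of lemma 2. A bin starting in $(0,6]$ has six items and no deficit. A bin starting in $(6,7]$ has at least five items. It has a deficit only if one of the first five is at most 6. So only the last such bin can have one, and it is at most $12-f$.

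Likewise, only the last bin starting in $(7,9]$ can have a deficit. If this bin has exactly four items, its load forces the second to exceed 7 and the third to exceed 6. With four or more items, its deficit is therefore at most $18-2f$ if its fourth item exceeds 6. Otherwise its deficit is at most $12-f$, and no bin starts in $(6,7]$. This proves (O4).

**Case 1: some large bin with gap at least 15 has second item at most 7.** By lemma 2, no first or second item of an ordinary bin lies in $(7,15]$. Give weights $6$, $7.5$, $12$ and $18$ to the items in $(0,6]$, $(6,12]$, $(12,15]$ and $(15,18]$. As an exception, the partners of low pairs, which exceed 6, weigh 9. By (O2), groups without a large item have no excess.

Two mates of a large item $X$ weigh at most 18 together. Also $w(X)\le24$, unless $X$ has a partner at most 12. In that event lemma 3 shows that its mates are not partners of low pairs. If its pair is low, the triple weighs at most $27+15$. Otherwise (O3) applies.

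At most one ordinary bin has its first item above 15 and its second at most 7. It has at least three items, so its deficit is at most 6. With (O4), $Z\le10.5<w(s)+6$, a contradiction.

From now on, every large bin with gap at least 15 has second item greater than 7.

**Case 2: there is no low pair, or $x_0>9$ and $g<15$.** Put $w(y)=\langle y\rangle$ for non-large items. The rounded sizes in any bin other than the last sum to at least 33.

By (O2), a group can have an excess only if it contains a large item whose bin has rounded sizes $(21,6,6)$, $(21,12)$, $(24,9)$ or $(27,6)$. The first type belongs to case 1. The second would give $g\ge15$. In the last two types the gap is at most 12, since otherwise $x_0\le9$. So (O3) applies, and no group has an excess.

Let the first item of an ordinary bin have rounded size $c\in\{6,9,12,15,18\}$. If its first $\lfloor36/c\rfloor$ items all round to $c$, it has no deficit. For $c=15$ this holds because its load forces a third item. By lemma 2, a deficit can thus occur only in the last bin for each of $c=9,12,15,18$, and it equals 3.

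These four deficits cannot all occur. If they did, the bin for $c=15$ would have rounded sizes $(15,12,6)$. The first item of the bin for $c=9$ would then have fitted on top of its first two items. So $Z\le9<w(s)+6$, a contradiction.

**Case 3: $x_0\le9$.** Here $12<g<15$ and $x_0>6$. Put $d=(36-s)/4\ge7.5$. The M-items, which lie in $\mathcal H$, weigh 18. The other items of $\mathcal H$ weigh 15. The remaining weights depend on $g$.

| Range | Weights on $\mathcal R$ | Weight $t$ on $\mathcal B$ |
|---|---|---|
| (i) $g\le13$ | 6 up to size 6; $7.5$ on $(6,7]$; 9 above 7 | 9 |
| (ii) $13<g\le d+s$ | $7.5$ up to size $d$; 9 above $d$ | 9 |
| (iii) $g>d+s$ | as in (ii) | $10.5$ |

A group of $k\ge3$ non-large items contains at most two items of $\mathcal H$ and at most one M-item. So it weighs at most $33+(k-2)t$. An excess occurs only in (iii), for weights $(18,15,10.5)$. The last two items then exceed $d+s$ and $d$, so the M-item is smaller than $2d$. There is at most one such M-item, so this contributes at most $1.5$.

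Consider a triple with a large item $X$. Suppose $X$ has a partner outside $\mathcal H$. Its gap is at least $2s>x_0$, so by lemma 3 the partner is in $\mathcal B$. The mates lie in $\mathcal R$ and have total size at most $g$.

- In (i), one mate is at most 6 or both are below 7.
- In (ii), both are at most $d$.
- In (iii), at most one exceeds $d$.

They therefore weigh at most $t+6$, while $w(X)=36-t$.

Otherwise $X$ has a partner in $\mathcal H$ or lies in a bin with at least three items. In (ii) and (iii), $w(X)\le21$, and the mates are smaller than $18-s<g$. So they weigh at most 21. In (i), the triple weighs at most $24+18$ unless a mate lies in $\mathcal H$. Such a mate is not an M-item, and the other mate is smaller than 6, so together they weigh 21. The gap then exceeds 15, so the second item of the bin exceeds 7 and $w(X)\le21$. Thus these triples have no excess.

Deficits occur only in the mixed bin and in bins starting in $\mathcal R$. The first two items of the mixed bin have size at most 27, so it has a third item, which precedes all items of later bins.

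In (i), the deficit of the mixed bin is at most 3, 6 or 9, according as this third item lies in $(7,9]$, $(6,7]$ or $(0,6]$. By (O4), the later deficits total at most $7.5$, $4.5$ or 0, respectively. Whether or not a mixed bin exists, $Z\le10.5<12=w(s)+6$.

In (ii) and (iii), the deficit of the mixed bin is at most 6. A bin starting in $\mathcal R$ has a deficit only if it is a 4-bin whose last item is at most $d$. Its first item exceeds $d$, so the deficit is at most $4.5$. All later ordinary bins have at least five items. Hence $Z\le1.5+6+4.5<13.5=w(s)+6$. In all three ranges lemma 4 is contradicted.

**Case 4: $g\ge15$.** Here $x_0>9$. Let $(p,q,r)$ now denote the last 3-bin whose first item is in $\mathcal R$, if there is one. Then $p>10$. Let $\mathcal C^+$ consist of $p$ and the items of $\mathcal R$ preceding it; it is empty if $p$ does not exist.

By lemma 2, all other 3-bins starting in $\mathcal R$ lie in $\mathcal C^+$. The mixed bin has at least three items. If $p$ exists, the second item of the mixed bin is in $\mathcal C^+$.

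Call a pair *tight* if its partner is outside $\mathcal H$ and its large item has one mate in $\mathcal C^+$ and another mate greater than 7.

**Subcase 4.1: there is no tight pair.** Define $w_0$ on $\mathcal R$ as follows. It equals 12 on $\mathcal C^+$. Elsewhere it equals 6, 8 and 9 on $(0,6]$, $(6,7]$ and $(7,9]$, and $\lceil y\rceil$ for $y>9$. It is nonincreasing along the list, and $w_0(y)\ge y$.

Let $y_0$ be the earliest item of $\mathcal R$ that is first or second in a non-large bin, possibly $s$. Put $c=w_0(y_0)$. Items of $\mathcal R$ weigh $\min\{w_0,c\}$, items of $\mathcal H$ weigh 18, and items of $\mathcal B$ weigh
$$t=\min\{c+3,12\}\ \text{ if }g\le16,\qquad t=\min\{c+3,14\}\ \text{ if }g>16.$$
Note that $t\ge c$.

Every non-large item weighs at most $1.4$ times its size. So groups of four or more non-large items weigh at most $50.4<54$. A triple of non-large items avoiding $\mathcal H$ weighs at most 42. If it has two items in $\mathcal H$, the third is smaller than 6, and the weight is again 42. If it has one, an excess requires $g>16$ and two items of weight greater than 10. Both have size greater than 10, which is infeasible.

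Now let a large item $X$ have mates $a\ge a'$. Neither is in $\mathcal H$, and $a'<9$. Hence $w(a)\le t$ and $w(a')\le9$.

- If $X$ has a partner in $\mathcal H$, the triple weighs at most $18+14+9$.
- If $X$ has a partner in $\mathcal R$, its gap is smaller than $x_0\le12$, and (O3) applies.
- If $X$ has a partner in $\mathcal B$, the mates lie in $\mathcal R$ and weigh at most $c+9$. They also weigh at most 20, since $w(a)=12$ forces $a'\le7$ when no pair is tight. If $g\le16$ they weigh at most 18, since $a>10$ forces $a'<6$ and $a>9$ forces $a'<7$. So they weigh at most $t+6$, while $w(X)=36-t$.
- Suppose the bin of $X$ has at least three items. If its gap exceeds 12, its second item precedes $y_0$, so $w(X)\le30-c$. The triple then weighs at most $30-c+t+9\le42$. If its gap is at most 12, both mates are below 7, and the triple weighs at most $24+16$.

So no group has an excess.

In the mixed bin and in bins starting in $\mathcal R$, the items of $\mathcal R$ have weight $w_0$. The weights in these bins are integers at least as large as the sizes, so each deficit is at most 5. If $p$ exists, the mixed bin has no deficit. Thus the mixed bin and the 3-bins together contribute at most 5.

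We claim that the bins starting in $\mathcal R$ with at least four items contribute at most 6. This follows from (O4) with $f=8$, unless one of them starts above 9 and has a deficit. The third item of such a bin $J$ is at most 9, so $J$ is unique.

Suppose the fourth item of $J$ exceeds 6. Then its third item is at most 7 and its deficit is at most 2. By (O4), later bins contribute at most 4.

Suppose instead that its fourth item is at most 6. Its first three items have weight, and hence size, at most 29. So no bin starts in $(6,7]$. If the third item exceeds 7, the deficit of $J$ is at most 2 and later bins contribute at most 4. Otherwise the deficit of $J$ is at most 5 and later bins have none.

This proves the claim. Hence $Z\le11<w(s)+6$, a contradiction.

**Subcase 4.2: there is a tight pair.** Its gap is smaller than 18 and at most $g$. Hence
$$p<11<2s,\qquad g>p+s,\qquad q+r>19,\qquad q>9,\qquad r>8.$$
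Put $\mathcal C=\mathcal C^+\cup\{q,r\}$. We use scheme V. Items of $\mathcal H$, $\mathcal B$ and $\mathcal C$ weigh 24, 19 and 16. The other items of $\mathcal R$ weigh $12-\frac23$ up to size 7, weigh 12 on $(7,9]$, and weigh $12+\frac29$ above 9.

Give rank 3 to $\mathcal H$, rank 2 to $\mathcal B\cup\mathcal C$ and rank 1 to the other non-large items. An item of $\mathcal H$ exceeds $p+s$. So, as in (7), a group of non-large items has rank at most 6.

Each weight is at most $5+7\cdot\text{rank}$, apart from the terms $\frac29$. A group of $k\ge4$ non-large items therefore weighs at most $42+5k+2k/9\le b(k)$. A triple of non-large items weighs at most 57 if it has no item of weight $12+\frac29$. Otherwise it weighs at most $24+19+12+\frac29<57$.

Consider a group with a large item $X$. By lemma 2, a large bin with gap at least $2s$ has its second item before $p$. So $w(X)\le24$ unless $X$ has a partner in $\mathcal B\cup\mathcal R$. With a partner in $\mathcal B$, $w(X)=29$. With a partner in $\mathcal R$, the gap is smaller than $x_0\le12$.

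- Suppose $X$ has one mate. If $X$ has a partner in $\mathcal R$, the mate is in $\mathcal R$ too, and the weight is less than $37+16$. Otherwise it is at most $29+24$. Both are below 54.
- Suppose $X$ has three mates. They are smaller than 7 and the gap exceeds 12. The weight is at most $29+34=63$.
- Suppose $X$ has two mates. Neither is in $\mathcal H$, and at most one is in $\mathcal B\cup\mathcal C$. So there is no excess if $w(X)\le24$. A partner in $\mathcal R$ lies in $\mathcal C^+$, and then both mates are below 7, giving weight less than $32+23$. With a partner in $\mathcal B$, the mates lie in $\mathcal R$. An excess then requires mates of weights 16 and $12+\frac29$, and the former must be $r$.

The excesses therefore total at most $\frac29$.

Only 4-bins starting in $\mathcal R$ can have a deficit. Such a bin has none if its third item exceeds 9. Otherwise its deficit is at most $\frac23$ times the number of its items of size at most 7.

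Let $J$ be the first bin with a deficit, if any. It has at most three such items, and all later bins start at size at most 9. Suppose $J'$ is the next bin with a deficit. Its fourth item is at most 7, so every later ordinary bin has at least five items. Since $9+3\cdot7=30$, the bin $J'$ has at most two items of size at most 7. Its first item exceeds 7, so $J$ has at most one. In all cases the deficits total at most 2.

Thus $Z\le2+\frac29<\frac73=w(s)-9$, contradicting lemma 4. ∎

## 6 The exact ratios of first-fit- and best-fit-decreasing

**Theorem 1.** *Let $\mathtt A$ be FFD or BFD, and let $D\ge0$ be an integer. Over all lists $L$ with $|L|-\beta(L)=D$,*
$$\max\bigl(\lambda_{\mathtt A}(L)-\beta(L)\bigr)=
\begin{cases}0&\text{if }D\le3,\\[2pt] \left\lfloor\dfrac{2D+15}{21}\right\rfloor&\text{if }D\ge4.\end{cases}$$
*In particular, every list of $n$ items satisfies*
$$n-\lambda_{\mathtt A}(L)\ge\frac{19}{21}\bigl(n-\beta(L)\bigr)-\frac57,$$
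*and equality holds for lists with arbitrarily large $n-\beta(L)$.*

**Proof.** Let $L$ have $e\ge1$. A minimal sublist whose value of $e$ is at least that of $L$ is critical, and its value of $D$ is no larger. So for the upper bound we may assume that $L$ is critical. Lemma 1 gives $D\ge2m\ge4$.

For FFD, (3) follows from lemmata 5 and 6, and so it holds for all lists. For BFD, it follows from lemma 6 when $s\le1/6$. When $s>1/6$, it follows from (2) and the result for FFD.

We turn to tightness. The upper bound first allows $e=1$ at $D=4$. For $i\ge0$, it first allows $e=2i+2$ at $D=21i+14$, and $e=2i+3$ at $D=21i+24$. We give a list for each of these points, using capacity 100. On these lists FFD and BFD produce the same packing.

For $e=1$, take $(36,36,32,32,32,32)$. The optimum is 2 and the algorithms use 3 bins.

The other lists use sizes $51,27,26,23$, as in the classical $11/9$ example of [10]. For even $e$ we take Dósa's family ([8]). It consists of $6i+4$ groups $(51,26,23)$ and $3i+2$ groups $(27,27,23,23)$, all full. The algorithms produce:

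- $6i+4$ bins $(51,27)$;
- $2i+1$ bins $(26,26,26)$;
- one bin $(26,23,23,23)$;
- $3i+1$ bins $(23,23,23,23)$ and one bin $(23)$.

So $\beta=9i+6$, $\lambda_{\mathtt A}=11i+8$ and $D=21i+14$.

For odd $e\ge3$, take $6i+9$ groups $(51,26,23)$, $3i$ groups $(27,27,23,23)$ and three groups $(27,27,27)$. The total free space is $57<100$, so this packing is optimal. The algorithms produce:

- $6i+9$ bins $(51,27)$;
- $2i+3$ bins $(26,26,26)$;
- $3i+2$ bins $(23,23,23,23)$ and one bin $(23)$.

So $\beta=9i+12$, $\lambda_{\mathtt A}=11i+15$ and $D=21i+24$. These lists give equality in (3).

To reach the remaining values of $D$, return to capacity 1. Add two items $1-\eta$ and $\eta$, where $0<\eta<1/2$ is smaller than every existing item. No existing item fits with $1-\eta$, and $\eta$ opens no bin. Both $\beta$ and $\lambda_{\mathtt A}$ increase by exactly 1. Thus $e$ is unchanged and $D$ increases by 1. ∎

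**Theorem 2.** $\delta^\infty_{\mathtt{FFD}}=\delta^\infty_{\mathtt{BFD}}=19/21$.

**Proof.** By theorem 1, the worst ratio over lists with $\sigma(L)=D+1\ge5$ is $1-\lfloor(2D+15)/21\rfloor/D$. This tends to $19/21$. ∎

## 7 Conclusions

Theorem 1 contains the bound $3/4$ of [5] and shows that it is attained only when $n-\beta=4$. Theorem 2 answers both questions left open there: $7/9$ is not tight for FFD, and BFD has the same asymptotic ratio as FFD.

In the standard framework, (3) reads $21\lambda_{\mathtt A}\le19\beta+2n+15$. Before rounding, this is stronger than (1) exactly when $6n+3<20\beta$, that is, roughly when optimal bins hold fewer than $10/3$ items on average.

Our proof relies on (1) and (2) only for critical lists whose items all exceed $1/6$. It would be interesting to find a direct treatment of that range, and to know which other fit rules on decreasing lists have the same worst case.
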